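\documentclass[draftcls,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}

\begin{document}

\title{Normalized Compression Distance of Multisets:\\
A Counterexample and a Short Repair}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cohen and Vit\'anyi extended the normalized information distance (NID) and
the normalized compression distance (NCD) from pairs to finite multisets.
Their main theorem says that the extensions are metrics up to a vanishing
term. We show that it is false. Four strings violate the triangle inequality
by $1/99-o(1)$, both for Kolmogorov complexity and for every normal
compressor. We prove two replacements. First, changing their quotient of
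maxima into a maximum of quotients gives a metric with values in $[0,1]$.
It agrees with their function on pairs and is within a factor $4/3$ of it in
general, and its triangle inequality takes one paragraph. Second, their own
function $e$ satisfies the triangle inequality with an added product term,
so that $\log_2(1+e)$ is a metric. Both replacements hold up to an additive
error that is assumed to be small. For multisets of bounded cardinality this
error is a logarithmic term divided by the least complexity of a member.

{\em Index Terms}---Normalized information distance, normalized compression
distance, multisets, triangle inequality, Kolmogorov complexity
\end{abstract}

\section{Introduction}

Kolmogorov complexity \cite{Ko65} measures how much information one string
holds, and information distance \cite{BGLVZ98} measures how much separates
two strings. Dividing that distance by the larger of the two complexities
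gives the NID \cite{Li04}. Using compressed lengths in place of complexities
gives the NCD \cite{CV05}. Both are metrics up to small errors. This paper is
about whether the same is true for more than two strings at a time.

\subsection{Related Work}

The information distance of a multiset $X$ comes from \cite{Li08} and equals
$\max_{x\in X}K(X|x)$ to logarithmic precision. Its metricity is treated in
\cite{Vi11}, where several normalizations are also shown to break the
triangle inequality. Cohen and Vit\'anyi \cite{CoVi} took one of these and
made it monotonic by maximizing over submultisets. Their Theorem III.7 states
that the resulting function $e$ is a metric up to $O((\log K)/K)$, with $K$
the largest complexity involved. Their Theorem V.2 makes the corresponding
statement for normal compressors. (All our references to \cite{CoVi} are to
the arXiv text.) We know of no other proposed proof and of no earlier
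counterexample.

For sets, the metric axioms in question are those of the diversities of
Bryant and Tupper \cite{BT12}. The same authors show that the unnormalized
expression $f(X)-\min_{x\in X}f(\{x\})$ satisfies the triangle inequality for
every nondecreasing submodular $f$ \cite[Proposition 10]{BT26}. For the
Shannon entropy version of the pairwise NID see \cite{Ho85}.

Our proofs borrow two ideas. Passing through a single member of the middle
multiset is from \cite[Claim 4.2]{Vi11}. Assuming that the right-hand side of
the triangle inequality is at most 1, and using this to absorb a denominator
that is too large, is from the pairwise proofs in \cite[Claim V.5]{Li04} and
\cite{CV05}. We use none of these metricity results themselves.

\subsection{Results}

Our aim was a simpler proof of the theorem of \cite{CoVi}. It cannot be
proved as stated: there are nonempty multisets of arbitrarily complex strings
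with
\[
e(XY)\ge \tfrac5{11}-o(1),\qquad e(XZ)=\tfrac13+o(1),\qquad
e(ZY)=\tfrac19+o(1)
\]
(Theorem~\ref{theo.false}). The purpose of the theorem, a normalized metric on
multisets that extends the pairwise NID, is achieved by
\[
d(X)=\max\{K(A|x)/K(A):\ \varnothing\ne A\subseteq X,\ x\in X\}
\]
(Theorems~\ref{theo.range} and~\ref{theo.metric}). For $e$ itself we prove
$e(XY)\le e(XZ)+e(ZY)+e(XZ)e(ZY)$ (Theorem~\ref{theo.product}).

These positive results hold up to $O(\delta)$ for sufficiently small
$\delta=(m+\log K)/k$. Here $m$ is the number of strings involved, $K$ is
their joint complexity, and $k$ is the least of their complexities. In general
this is weaker than the precision claimed in \cite{CoVi};
Remark~\ref{rem.precision} compares the two. Sections~\ref{sect.cd}
and~\ref{sect.ncd} transfer the counterexample and the positive results to
normal compressors, with the error term given there.

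\section{Preliminaries}\label{sect.prel}

Strings are finite and binary, and $|u|$ is the length of the string $u$.

\subsection{Kolmogorov Complexity}

We write $K(u|v)$ for the prefix complexity of $u$ given $v$, and $K(u)$ when
nothing is given; see \cite{LV08}. Apart from elementary coding, such as
$K(u)\le |u|+O(\log|u|)$, we need only symmetry of information
\cite{ZL70,LV08}:
\begin{equation}\label{eq.soi}
K(u,v)=K(v)+K(u|v)+O(\log K(u,v)).
\end{equation}

\subsection{Multiset}

A finite multiset is encoded by listing its members in length-increasing
lexicographic order. Each argument takes place inside one multiset $S$ with
$m$ members. Repeated occurrences of a string count as different members, so
submultisets of $S$ behave like ordinary subsets. We write $AB$ for the union
of $A,B\subseteq S$ and abbreviate $\{x\}$ to $x$. In a triangle inequality
$X,Y,Z$ are disjoint as collections of occurrences and $S=XYZ$. Thus
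multiplicities add, as in \cite{CoVi}. In a statement about a single multiset
$X$ we take $S=X$. Put
\begin{equation}\label{eq.delta}
\eta=m+\log K(S),\qquad k=\min_{x\in S}K(x),\qquad \delta=\eta/k .
\end{equation}

\begin{lemma}\label{lem.laws}
For $A,B,P\subseteq S$ and $x\in S$ the following hold up to $O(\eta)$:
\begin{align}
&K(A|B)=K(AB)-K(B),\label{eq.chain}\\
&0\le K(A|BP)\le K(A|P)\le K(A),\label{eq.cond}\\
&K(A|x)=0\quad\text{if all members of $A$ are copies of $x$.}\label{eq.idem}
\end{align}
\end{lemma}
\begin{proof}
It takes $O(m)$ bits to select a submultiset of a multiset with at most $m$
members. Hence all complexities here are at most $K(S)+O(m)$. Also, the pair
$(A,B)$ and the union $AB$ can be computed from each other with $O(m)$ extra
bits. So \eqref{eq.soi} gives \eqref{eq.chain}. Selecting $P$ from $BP$, or
ignoring the condition, gives \eqref{eq.cond}. For \eqref{eq.idem} it suffices
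to specify the number of copies.
\end{proof}

To the same precision these laws imply $K(B)\le K(AB)$ and
\begin{equation}\label{eq.directed}
K(A|P)\le K(AB|P)=K(A|BP)+K(B|P)\le K(A|B)+K(B|P).
\end{equation}

\subsection{Metricity}

Following \cite{Vi11,CoVi}, a nonnegative function $f$ on nonempty finite
multisets is a {\em metric} if it vanishes exactly when all members are equal
(positive definiteness), does not depend on the order of the members
(symmetry), and satisfies the triangle inequality
\[
f(XY)\le f(XZ)+f(ZY)\qquad\text{for nonempty }X,Y,Z .
\]
As in those papers, the axioms are read up to an additive term. Positive
definiteness then asks that $f$ be nonnegative, and within that term of 0 when
all members are equal.

\subsection{Precision}

We call $\delta$ {\em small} if it is below a positive constant, depending only
on the reference machine, that ensures $K(A)\ge k/2$ for all nonempty
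$A\subseteq S$. In the proofs, relations between complexities hold up to
$O(\eta)$, and relations between distances hold up to $O(\delta)$. Each
estimate adds a bounded number of such relations with bounded coefficients,
so the hidden constants do not depend on $S$.

\section{Normalized Information Distance}\label{sect.nid}

For a multiset $U$ with at least two members let
$D(U)=\max_{u\in U}K(U\setminus\{u\})$. With its recursion unfolded,
Definition III.3 of \cite{CoVi} reads
\begin{equation}\label{eq.e}
e(X)=\max\left(\{0\}\cup\left\{\frac{K(U|x)}{D(U)}:\ x\in U\subseteq X,\
|U|\ge2\right\}\right).
\end{equation}
On pairs this is the usual NID.

\begin{theorem}\label{theo.false}
For every large $n$ there are multisets $X=\{x_1,x_2\}$, $Y=\{y\}$, $Z=\{z\}$,
whose members have length and complexity $\Theta(n)$, such that
\[
e(XY)\ge e(XZ)+e(ZY)+\frac1{99}-O\left(\frac{\log n}{n}\right).
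\]
\end{theorem}
\begin{proof}
By counting, some string $s$ of length $13n$ has $K(s)\ge13n$. Cut it into 13
blocks of length $n$. Let $w$ consist of the first six blocks, and call the
others $b_1,\dots,b_7$. Form the concatenations
\[
x_1=w\,b_1b_2b_5,\qquad x_2=w\,b_1b_3b_4,\qquad
y=w\,b_6b_7,\qquad z=w\,b_5b_6b_7 .
\]
Suppose the members of $A\subseteq\{x_1,x_2,y,z\}$ together use $j$ of the 13
blocks. These blocks describe $A$, while $A$ and the other $13-j$ blocks
describe $s$. Therefore $K(A)=jn+O(\log n)$. The counts are
\[
\begin{array}{c|cccc|cccccc|cc}
A&x_1&x_2&y&z&x_1x_2&x_1y&x_2y&x_1z&x_2z&yz&x_1x_2y&x_1x_2z\\ \hline
j&9&9&8&9&11&11&11&11&12&9&13&13
\end{array}
\]
By \eqref{eq.chain}, up to $O((\log n)/n)$,
\begin{align*}
e(XY)&\ge\frac{13-8}{11}=\frac5{11},\\
e(XZ)&=\max\left\{\frac{13-9}{12},\frac{11-9}{9},\frac{11-9}{9},
\frac{12-9}{9}\right\}=\frac13,\\
e(ZY)&=\frac{9-8}{9}=\frac19 .
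\end{align*}
Finally, $5/11-1/3-1/9=1/99$.
\end{proof}

\begin{remark}
The argument in \cite{CoVi} chooses a submultiset $U\subseteq XYZ$ that attains
$e(XYZ)$. It then applies the unnormalized triangle inequality, its Claim
III.8, with middle multiset $Z\cap U$. That claim is stated to allow an empty
middle multiset, but then it is false: it would put any two strings at
logarithmic information distance. In our example the maximum is attained only
at $U=XY$, so $Z\cap U$ is indeed empty.
\end{remark}

In \eqref{eq.e} the member given in the numerator need not be the member
deleted in the denominator. We repair the definition by comparing the cost of
a multiset given $x$ with the cost of that same multiset given nothing.

\begin{definition}\label{def.d}
For a nonempty multiset $X$ let
\begin{equation}\label{eq.d}
d(X)=\max\left\{\frac{K(A|x)}{K(A)}:\ \varnothing\ne A\subseteq X,\
x\in X\right\}.
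\end{equation}
\end{definition}

To compare $d$ with $e$ we need one fact about pairs. Suppose
$e(\{u,v\})\le\gamma\le1$, and let $M=\max\{K(u),K(v)\}$. Then
$K(\{u,v\})\le\min\{K(u),K(v)\}+\gamma M=K(u)+K(v)-(1-\gamma)M$. Hence
\begin{equation}\label{eq.pair}
K(u|v)\le K(u)-(1-\gamma)M\le\gamma K(u).
\end{equation}

\begin{theorem}\label{theo.range}
Let $X$ be nonempty and $\delta$ small. Up to $O(\delta)$ we have
$0\le e(X)\le d(X)\le1$ and $d(X)\le\frac43e(X)$, with $d(X)=e(X)$ if $|X|=2$.
\end{theorem}
\begin{proof}
The bound $d(X)\le1$ is $K(A|x)\le K(A)$. For $U,x$ as in \eqref{eq.e} we have
$K(U|x)=K(U\setminus\{x\}|x)\le d(X)D(U)$, so $e(X)\le d(X)$.

For the remaining claims we may assume $\gamma=e(X)\le1$. Take $A,x$ as in
\eqref{eq.d} and put $N=K(A|x)$. If $A=\{x\}$ then $N=0$. Otherwise choose a
member $a$ of $A$ other than $x$. If $|X|=2$, then \eqref{eq.pair} gives
$N=K(a|x)\le\gamma K(a)\le\gamma K(A)$. In general,
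$N\le\gamma D(Ax)\le\gamma(N+K(x))$, that is, $(1-\gamma)N\le\gamma K(x)$.
Moreover, by \eqref{eq.pair},
\[
K(A)-N=K(x)-K(x|A)\ge K(x)-K(x|a)\ge(1-\gamma)K(x).
\]
Together these give $\gamma K(A)\ge(\gamma+(1-\gamma)^2)N\ge\frac34N$.
\end{proof}

Of this theorem the next proof uses only $d\le1$.

\begin{theorem}\label{theo.metric}
For small $\delta$, the function $d$ satisfies the metric axioms up to
$O(\delta)$.
\end{theorem}
\begin{proof}
Symmetry is built into \eqref{eq.d}, and positive definiteness follows from
\eqref{eq.idem}.

Let $\alpha=d(XZ)$ and $\beta=d(ZY)$. Since $d\le1$ we may assume
$\alpha+\beta\le1$. We must show $K(U|x)\le(\alpha+\beta)K(U)$ for nonempty
$U\subseteq XY$ and $x\in XY$, say $x\in X$. Write $U=AB$ with $A\subseteq X$
and $B\subseteq Y$. If $B$ is empty, the definition of $\alpha$ suffices.
Otherwise choose $y\in B$ and $z\in Z$, and put $V=Az$ and
$M=\max\{K(U),K(V)\}$. By Lemma~\ref{lem.laws} and the definition of $\beta$,
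\[
K(U|V)\le K(B|z)\le\beta K(B)\le\beta M,\qquad
K(V|U)\le K(z|y)\le\beta K(z)\le\beta M .
\]
By \eqref{eq.chain} the larger of the two left-hand sides equals
$K(U|V)+M-K(U)$. Hence $K(U|V)\le K(U)-(1-\beta)M$. Also
$K(V|x)\le\alpha K(V)\le\alpha M$. Now \eqref{eq.directed} gives
\[
K(U|x)\le K(U|V)+K(V|x)\le K(U)-(1-\alpha-\beta)M\le(\alpha+\beta)K(U).
\qedhere
\]
\end{proof}

The proof needs no induction and no earlier metricity theorem, and it includes
the pairwise case. The same substitution of $z$ for $B$ shows that $e$ misses
the triangle inequality by at most a product term.

\begin{theorem}\label{theo.product}
Let $X,Y,Z$ be nonempty and $\delta$ small. Up to $O(\delta)$,
\begin{equation}\label{eq.product}
e(XY)\le e(XZ)+e(ZY)+e(XZ)\,e(ZY).
\end{equation}
Consequently $\log_2(1+e)$ is a metric with values in $[0,1]$, to the same
precision. If all members of $XY$ have the same complexity up to $O(\eta)$,
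the product term can be omitted.
\end{theorem}
\begin{proof}
Let $\alpha=e(XZ)$ and $\beta=e(ZY)$. Again we may assume $\alpha+\beta\le1$.
Take $x\in U\subseteq XY$ with $|U|\ge2$, say $x\in X$. We bound $K(U|x)$ by
$(\alpha+\beta+\alpha\beta)D(U)$. Write $U=AB$ with $x\in A\subseteq X$ and
$B\subseteq Y$. If $B$ is empty, the definition of $\alpha$ suffices. Otherwise
choose $y\in B$ and $z\in Z$. By \eqref{eq.directed},
\begin{equation}\label{eq.start}
K(U|x)\le K(Az|x)+K(B|Az)\le\alpha D(Az)+K(B|Az).
\end{equation}
Among the proper submultisets of $A$, the empty one included, choose $P$ to
maximize $M=K(Pz)$. Then $K(z)\le M$ and $D(Az)\le\max\{K(A),M\}$. Note that
every proper submultiset of $U$, such as $A$, $B$ or $PB$, has complexity at
most $D(U)$.

{\em Case 1:} $M\ge D(U)$. Then $D(Az)\le M$. By \eqref{eq.pair} we have
$K(z|PB)\le K(z|y)\le\beta M$, so
\[
K(B|Az)\le K(B|Pz)=K(z|PB)+K(PB)-M\le D(U)-(1-\beta)M .
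\]
Thus \eqref{eq.start} gives
$K(U|x)\le D(U)-(1-\alpha-\beta)M\le(\alpha+\beta)D(U)$.

{\em Case 2:} $M<D(U)$. Then $D(Az)$ and $K(z)$ are at most $D(U)$. Since
$K(B|Az)\le K(Bz|z)\le\beta D(Bz)$, \eqref{eq.start} gives
\begin{equation}\label{eq.case2}
K(U|x)\le\alpha D(U)+\beta D(Bz).
\end{equation}
For every proper submultiset $Q$ of $B$, \eqref{eq.pair} yields
\[
K(Qz)\le K(AQ)+K(z|x)\le D(U)+\alpha K(z)\le(1+\alpha)D(U).
\]
Together with $K(B)\le D(U)$ this shows $D(Bz)\le(1+\alpha)D(U)$, which proves
\eqref{eq.product}.

Adding 1 to both sides of \eqref{eq.product} and taking logarithms gives the
triangle inequality for $\log_2(1+e)$. Symmetry is clear, and the range and
positive definiteness follow from $0\le e\le d\le1$.

Finally, if $K(x)=K(y)$ then $K(U|x)=K(U|y)$, so we can also run the argument
with $(X,A,x)$ and $(Y,B,y)$ exchanged. If either run falls under Case 1, no
product term arises. Otherwise the second run gives $D(Bz)\le D(U)$, and
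\eqref{eq.case2} finishes the proof.
\end{proof}

\begin{remark}\label{rem.precision}
Neither $e$ nor $d$ satisfies all the axioms with the unrestricted precision
$O((\log K(S))/K(S))$. If $S$ consists of $m$ copies of a fixed string, then
this quantity tends to 0 as $m\to\infty$, while $e(S)$ and $d(S)$ tend to 1.
Indeed, for $x\in S$ both $K(S|x)$ and $K(S\setminus\{x\})$ are $K(m)+O(1)$.
This example occurs in \cite[Remark III.5]{CoVi}.

Our triangle inequalities do have that precision when $m$ is bounded and
$\alpha+\beta\le1-c$ for a fixed $c>0$, with $\alpha,\beta$ as in either proof.
For $u\in XZ$ and $z\in Z$ we have
$K(S|u)\le K(XZ|u)+K(ZY|z)\le(\alpha+\beta)K(S)$, and the same bound holds for
$u\in Y$ by symmetry. Hence $k\ge cK(S)-O(\eta)$, and
$\delta=O((\log K(S))/K(S))$.
\end{remark}

\section{Compression Distance for Multisets}\label{sect.cd}

Theorems~\ref{theo.range}--\ref{theo.product} use no property of $K$ beyond
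Lemma~\ref{lem.laws}. We now derive the same laws from the axioms for
compressors. These axioms concern strings, so the passage to multisets needs
an argument.

As in \cite{CV05}, a {\em compressor} is a lossless encoder whose output length
satisfies $G(u)\le|u|+O(\log|u|)$. It is {\em normal} if
\[
G(uu)=G(u),\quad G(u)\le G(uv),\quad G(uv)=G(vu),\quad
G(uv)+G(w)\le G(uw)+G(vw),
\]
each up to $O(\log\ell)$, where $\ell\ge2$ bounds the lengths involved. The
last axiom is called distributivity. Here and in the next lemma,
juxtaposition is concatenation of strings.

\begin{lemma}\label{lem.strings}
Let $G$ be normal.
\begin{enumerate}
\item[(a)] $G(uvw)+G(w)\le G(uw)+G(vw)+O(\log\ell)$.
\item[(b)] If $u$ is a concatenation of $j\ge1$ substrings of $v$, then
$G(u)\le G(v)+O(j\log\ell)$.
\end{enumerate}
\end{lemma}
\begin{proof}
We omit terms $O(\log\ell)$.

(a) Distributivity gives $G(uvw)+G(w)\le G(uw)+G(vww)$. The other axioms give
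$G(vww)=G(wvw)\le G(wvwv)=G(vw)$.

(b) Put $g(u|v)=G(uv)-G(v)$. If $v=pq$, then $G(pv)=G(vp)\le G(vv)$ and
$G(qv)\le G(qvp)=G(vv)$. So $g(t|v)\le0$ for every prefix or suffix $t$ of $v$.
Distributivity says $g(r|v)\le g(r|t)+g(t|v)$. A substring $r$ of $v$ is a
prefix of a suffix, and therefore $g(r|v)\le0$. By (a) we have
$g(rr'|v)\le g(r|v)+g(r'|v)$ for all strings $r,r'$. Summing over the $j$
pieces of $u$ gives $G(u)\le G(uv)\le G(v)+O(j\log\ell)$.
\end{proof}

\begin{definition}\label{def.G}
The {\em code} of a multiset $A$ lists its members in length-increasing
lexicographic order, each preceded by a self-delimiting header of logarithmic
size that gives its length. Let $G(A)$ be the compressed length of this code,
and let $G(A|B)=G(AB)-G(B)$. With $L\ge2$ a bound on the length of the code of
$S$, put
\[
\eta_G=m\log L,\qquad \delta_G=\eta_G/\min_{x\in S}G(\{x\}).
\]
\end{definition}

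By Lemma~\ref{lem.strings} a header changes $G$ by $O(\log L)$, so we need not
distinguish $G(x)$ from $G(\{x\})$.

\begin{lemma}\label{lem.G}
If $G$ is normal, then \eqref{eq.chain}--\eqref{eq.idem} hold for $G$ up to
$O(\eta_G)$.
\end{lemma}
\begin{proof}
Equation \eqref{eq.chain} is the definition. By Lemma~\ref{lem.strings}(b),
deleting, reordering or repeating members, in lists of $O(m)$ members, raises
$G$ by at most $O(\eta_G)$. This gives \eqref{eq.idem} and the first inequality
of \eqref{eq.cond}. It also lets us replace the code of a union by the
concatenated codes of its parts. Lemma~\ref{lem.strings}(a) then becomes
$G(A|BP)\le G(A|P)$. Its case $P=\varnothing$ is the last inequality of
\eqref{eq.cond}.
\end{proof}

\section{Normalized Compression Distance for Multisets}\label{sect.ncd}

The function $NCD$ of \cite[(V.1)]{CoVi} is \eqref{eq.e} with $G$ in place of
$K$. Let $d_G$ be \eqref{eq.d} with the same replacement.

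\begin{theorem}\label{theo.ncd}
Let $G$ be any normal compressor. All constants may depend on $G$.
\begin{enumerate}
\item[(a)] For every large $n$ there are four strings, of length and
compressed length $\Theta(n)$, on which $NCD$ violates the triangle inequality
by at least $1/99-O((\log n)/n)$.
\item[(b)] For small $\delta_G$,
Theorems~\ref{theo.range}--\ref{theo.product} hold with
$G,NCD,d_G,\eta_G,\delta_G$ in place of $K,e,d,\eta,\delta$. In particular,
$d_G$ and $\log_2(1+NCD)$ are metrics with values in $[0,1]$, up to
$O(\delta_G)$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Since $G$ is lossless, some $s$ of length $13n$ has $G(s)\ge13n$. Build
$x_1,x_2,y,z$ from $s$ as in Theorem~\ref{theo.false}, and suppose that $A$ uses
$j$ blocks. Apply Lemma~\ref{lem.strings}(b) with $v$ the concatenation of these
blocks and the headers. This gives $G(A)\le jn+O(\log n)$.

Next let $v$ be the code of $A$ followed by the other $13-j$ blocks. By
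Lemma~\ref{lem.strings}(b), and then by (a) of that lemma with $w$ empty,
\[
13n\le G(s)\le G(v)\le G(A)+(13-j)n
\]
up to $O(\log n)$. Hence $G(A)=jn+O(\log n)$, and the calculation in
Theorem~\ref{theo.false} applies.

(b) Use Lemma~\ref{lem.G} in place of Lemma~\ref{lem.laws} in the three proofs.
\end{proof}

\section{Conclusions and Discussion}

Maximizing over submultisets makes the normalization of \cite{CoVi} monotonic,
but it does not make it a metric. Within the stated precision, one can keep
the values on pairs and use $d$, or keep the definition and rescale it to
$\log_2(1+e)$. The classification experiments of \cite{CoVi} do not rely on the
triangle inequality, so the counterexample does not affect them. We have not
treated the admissibility claims of that paper, and we do not claim that the
factor $4/3$ or the product term in \eqref{eq.product} is optimal.

\end{document}
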